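\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\hL}{\widehat{\Lambda}}

\title{\bf Quantum channel generation, the number of Kraus operators, and traps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum channel from an $n$-level to an $m$-level system, written with $r$ Kraus operators, is represented by a point of a complex Stiefel manifold. Russkikh, Volkov, and Pechen proved that for $r=nm$ continuous convex objectives have no traps (local but not global minima) on this manifold. We study how far $r$ can be reduced for the channel generation functional, the squared Frobenius distance to a target channel of Kraus rank $k$. For $m\geq n\geq2$, $m\geq3$, and all $1\leq r<k\leq nm$, we construct targets with traps. Thus in these dimensions the number $nm$ cannot be lowered even by one, and for odd $m=n$ the removal of one operator can create $\exp(n^2/4-O(\log n))$ traps. The lower bound is tight to within one operator: in all dimensions there are no traps if $r\geq k+1$, and there are none if $r=k$ and $m\geq n+k-1$. Finally, for a target of any rank, every local minimum with $100\ell$ operators is at least as good as the best channel with $\ell$ operators, and an example shows that $100$ cannot be replaced by $12/11$.
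\end{abstract}

\section{Introduction}

Quantum channels are the completely positive trace-preserving maps which describe transformations of open quantum systems. A channel from an $n$-level to an $m$-level system has the form $\Phi(\rho)=\sum_{l=1}^rK_l\rho K_l^\dagger$, and trace preservation says that the column of the Kraus operators $K_l$ belongs to the complex Stiefel manifold $V_n(\CC^{rm})$. This description was brought into quantum control in~\cite{Pechen2008,Oza2009}. Its usefulness for local search depends on whether the objective has traps, that is, local minima which are not global.

For the mean value of an observable, the absence of traps was established in~\cite{Pechen2008,Wu2008}. Russkikh, Volkov, and Pechen~\cite{RVP} extended it to all continuous convex objectives by proving that the map from the Stiefel manifold onto the set of channels is open. One of their main examples is the channel generation functional $\|\Phi-\Phi_0\|_F^2$. Their theorem uses $r=nm$ operators, however simple the target $\Phi_0$ is. Numerical methods for fitting channels often use far fewer~\cite{Ahmed2023,Volya2024}, and then the channels which can be represented need not form a convex set. It is therefore natural to ask how many operators the absence of traps really requires.

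Fixing $r$ amounts to a Burer--Monteiro factorization~\cite{BM2003} of the Choi matrix, but the general theory of such factorizations does not answer this question. For almost all linear objectives, a number of columns of the order of the square root of the number of constraints is enough~\cite{BVB2020}, which here means $r$ of order $n$. Counterexamples for linear objectives are given in~\cite{WW2020,OSV2022}. Without constraints, low-rank approximation in the Frobenius norm has no traps at any rank~\cite{BH1989}. For other unconstrained strongly convex objectives, the sufficient rank grows with the square of the condition number~\cite{Zhang}, so these bounds diverge when trace preservation is imposed through a penalty. The closest results known to us concern the squared stress of distance geometry, where traps can occur at the true dimension and disappear when it is roughly doubled~\cite{CMRB,Criscitiello2026}.

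In this work, we show that for channel generation the answer is governed by the Kraus rank $k$ of the target. First, for $m\geq n\geq2$, $m\geq3$, and every $r<k$, we construct targets with traps (Theorem~\ref{traps}). The case $r=nm-1$ shows that in these dimensions the number of operators in the theorem of~\cite{RVP} is optimal, already for this functional. For odd $m=n$, the number of traps in this case can be exponential in $n^2$. Then we prove that the lower bound is tight to within one operator: $r=k+1$ always suffices, and $r=k$ suffices when $m\geq n+k-1$ (Theorem~\ref{notraps}). We do not decide the case $r=k$ in general. Finally, we bound the depth of traps for arbitrary targets. Local search with $100\ell$ operators does at least as well as global search with $\ell$ operators, and some factor larger than $12/11$ is necessary for such a statement (Theorem~\ref{depth}).

Sec.~\ref{prelim} fixes the notation and derives the optimality conditions. The examples of traps are presented in Sec.~\ref{examples}, the matching positive result in Sec.~\ref{absence}, and the estimate of the depth in Sec.~\ref{sec:depth}. Sec.~\ref{conclusions} lists what remains open. Appendices~\ref{A} and~\ref{B} contain the proofs of Theorems~\ref{traps} and~\ref{depth}.

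\section{Choi matrices and optimality conditions}
\label{prelim}

In this section, we write the problem in terms of Choi matrices and obtain the conditions satisfied at a local minimum.

We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix. The partial trace over the second factor of $\CC^n\otimes\CC^m$ is $\Tr_2$. The Choi matrices $C_\Phi=\sum_{a,b}E_{ab}\otimes\Phi(E_{ab})$ of channels are exactly the matrices $C\geq0$ with $\Tr_2C=\I_n$, and the Kraus rank of $\Phi$ equals $\rank C_\Phi$~\cite{Choi1975}. Below, ``Choi matrix'' always means the Choi matrix of a channel. Let $\mathcal C_r$ be the compact set of Choi matrices of rank at most $r$. We assume $rm\geq n$, so that it is non-empty.

To Kraus operators $K_1,\dots,K_r$ we assign the $nm\times r$ matrix $X$ whose $l$-th column is $\sum_ae_a\otimes K_le_a$. Then $C_\Phi=XX^\dagger$, and the Stiefel manifold becomes
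\[
V_n(\CC^{rm})\cong\{X\in\CC^{nm\times r}:\Tr_2(XX^\dagger)=\I_n\}.
\]
Let $C_0$ be the Choi matrix of the target channel $\Phi_0$. The channel generation functional $\|\Phi-\Phi_0\|_F^2$ and its lift to the Stiefel manifold are
\[
F(C)=\|C-C_0\|_F^2,\qquad \widetilde F_r(X)=F(XX^\dagger).
\]

\begin{definition}
A trap is a point of local but not global minimum of $\widetilde F_r$ on $V_n(\CC^{rm})$. Traps are counted as different only if they define different channels. A point is second-order critical if, along every smooth curve through it, the first derivative of $\widetilde F_r$ at this point vanishes and the second is non-negative.
\end{definition}

Every local minimum is second-order critical. The map $X\mapsto XX^\dagger$ is a continuous surjection onto $\mathcal C_r$, so every local but not global minimum of $F$ on $\mathcal C_r$ gives a trap.

For a point $X$ of the Stiefel manifold, put $C=XX^\dagger$ and $G=X^\dagger X$. Let $P$ be the orthogonal projector onto the range of $X$, and put $Q=\I-P$ and $\sigma=\Tr_2P$. For a unit vector $z\in\CC^r$, the $m\times n$ matrix $\sum_lz_lK_l$ is a contraction, whence $\|Xz\|^2\leq m$. Therefore
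\begin{equation}
\label{size}
C\leq mP,\qquad \sigma\geq\I_n/m.
\end{equation}
For an $n\times n$ matrix $\Lambda$ we abbreviate $\Lambda\otimes\I_m$ to $\hL$.

The tangent vectors at $X$ are the matrices $D$ with $\Tr_2(DX^\dagger+XD^\dagger)=0$, and the normal vectors are $\hL X$ with Hermitian $\Lambda$. The Euclidean gradient of $\widetilde F_r$ is $4(C-C_0)X$. Hence $X$ is critical if and only if there is a Hermitian $\Lambda$ such that
\begin{equation}
\label{first}
RX=0,\qquad\text{where }R=C_0-C+\hL.
\end{equation}
The difference of two Choi matrices is orthogonal to $\hL$. Thus~\eqref{first} implies, for every Choi matrix $C'$,
\begin{equation}
\label{expansion}
F(C')-F(C)=\|C'-C\|_F^2-2\Tr(RC').
\end{equation}

\begin{proposition}
\label{positive}
At a critical point one has $\Tr_2R=m\Lambda$, $\Lambda\geq0$, and
\begin{equation}
\label{Rsplit}
R=QC_0Q+Q\hL Q\geq0.
\end{equation}
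If $R=0$ or $\Lambda=0$, then $C=C_0$.
\end{proposition}
\begin{proof}
The first equality follows from $\Tr_2C=\Tr_2C_0$, and the equality in~\eqref{Rsplit} from $R=QRQ$. Let $\mu$ be the least eigenvalue of $\Lambda$ and $a$ a corresponding unit eigenvector. Then $R\geq\mu Q$, so $m\Lambda\geq\mu(m\I_n-\sigma)$. Evaluating at $a$ gives $\mu\langle a,\sigma a\rangle\geq0$. By~\eqref{size}, $\mu\geq0$, and hence $R\geq0$. Since $\Tr_2R=m\Lambda$, the matrices $R$ and $\Lambda$ can only vanish together, and then $C=C_0$.
\end{proof}

The next proposition is the usual second-order condition in complexified form. Its last assertion is the standard observation on rank-deficient factors~\cite{Journee2010,BVB2020}.

\begin{proposition}
\label{second}
Let $X$ be second-order critical. If $A,B\in\CC^{nm\times r}$ and the matrix $Z=AX^\dagger+XB^\dagger$ satisfies $\Tr_2Z=0$, then
\begin{equation}
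\label{hessian}
\Tr(A^\dagger RA)+\Tr(B^\dagger RB)\leq\|Z\|_F^2.
\end{equation}
If $\rank X<r$, then $C=C_0$.
\end{proposition}
\begin{proof}
Substituting a curve $X+tD+O(t^2)$ into~\eqref{expansion} and using $RX=0$, we get
\[
2\Tr(D^\dagger RD)\leq\|DX^\dagger+XD^\dagger\|_F^2
\]
for every tangent vector $D$. For $D=A+B$ and $D=i(A-B)$, the matrix $DX^\dagger+XD^\dagger$ equals $Z+Z^\dagger$ and $i(Z-Z^\dagger)$, respectively. Both vectors are therefore tangent, and the sum of the two inequalities is~\eqref{hessian}.

If $Xz=0$ for a unit vector $z$, take $A=uz^\dagger$ and $B=0$ with arbitrary $u\in\CC^{nm}$. Then $Z=0$, so $R\leq0$, and Proposition~\ref{positive} gives $C=C_0$.
\end{proof}

\section{Examples of traps}
\label{examples}

In this section, we state the lower bound on the number of Kraus operators. A trap is compared with the other points of the same manifold. Thus the theorem says more than that the target cannot be reached when $r<k$: a local search can also miss the best available approximation.

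\begin{theorem}
\label{traps}
\begin{enumerate}
\item[(a)] Let $m\geq n\geq2$, $m\geq3$, and $1\leq r<k\leq nm$. There is a target of Kraus rank $k$ for which $\widetilde F_r$ has a trap.
\item[(b)] Let $m=n\geq3$ be odd and $r=n^2-1$. There is a target for which $\widetilde F_r$ has at least $\nu_n-1$ traps, where
\begin{equation}
\label{nu}
\nu_n=\frac{(2\pi)^{n/2-1}\,(2/n)^{n^2/2}\,\Gamma(n^2/2)}{1!\,2!\cdots(n-1)!}=\exp\Bigl(\frac{n^2}{4}+O(\log n)\Bigr).
\end{equation}
\end{enumerate}
In both cases the conclusion persists for all targets sufficiently close to the constructed one.
\end{theorem}

Appendix~\ref{A} contains the proof. In part (a), we choose a target whose $r$-th and $(r+1)$-th Choi eigenvalues coincide. Without the constraint, the best approximations of rank $r$ would form a two-dimensional sphere. Trace preservation leaves only two points of it, and a small change of the target turns one of them into a trap. In part (b), we perturb the completely depolarizing channel, whose best approximations of rank $n^2-1$ are indexed by unitary gates. The traps correspond to the gates lying in a suitable linear space of matrices.

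\section{Absence of traps above the Kraus rank}
\label{absence}

In this section, we show that Theorem~\ref{traps}(a) loses at most one operator.

\begin{theorem}
\label{notraps}
Let $n,m\geq1$ and let the target have Kraus rank $k$. Suppose that either
\begin{enumerate}
\item[(a)] $r\geq k+1$, or
\item[(b)] $r=k$ and $m\geq n+k-1$.
\end{enumerate}
Then every second-order critical point of $\widetilde F_r$ is a Kraus representation of the target. In particular, there are no traps.
\end{theorem}

The proof uses a symmetry of the constraint: a single Kraus operator can be multiplied on the left by any unitary matrix without violating trace preservation. We sum the second-order condition over all infinitesimal motions of this kind. Averaging over tangent directions is a familiar device in synchronization problems~\cite{Mei2017,McRae2024}. With the present choice of directions, it shows that no non-zero Kraus operator of a local minimum is orthogonal to all Kraus operators of the target.

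\begin{proposition}
\label{overlap}
Let $X$ be second-order critical, let $z\in\CC^r$ be a unit vector, and put $x=Xz$. Then
\[
\langle x,C_0x\rangle\geq\frac1m\,\|\Tr_2(xx^\dagger)\|_F^2.
\]
\end{proposition}
\begin{proof}
Let $E$ run over the $m^2$ matrices $\I_n\otimes E_{ij}$. For every matrix $N$,
\begin{equation}
\label{twirl}
\sum_EE^\dagger NE=\sum_EENE^\dagger=(\Tr_2N)\otimes\I_m.
\end{equation}
Take $A=Exz^\dagger$ and $B=-E^\dagger xz^\dagger$. Then $Z=Exx^\dagger-xx^\dagger E$ has zero partial trace, and
\[
\|Z\|_F^2=\|x\|^2\bigl(\|Ex\|^2+\|E^\dagger x\|^2\bigr)-2|\langle x,Ex\rangle|^2.
\]
Summing~\eqref{hessian} over $E$ with the help of~\eqref{twirl} and $\Tr_2R=m\Lambda$, we obtain
\[
2m\langle x,\hL x\rangle\leq2m\|x\|^4-2\|\Tr_2(xx^\dagger)\|_F^2.
\]
On the other hand, $Rx=0$ and $C\geq xx^\dagger$ give
\[
\langle x,\hL x\rangle=\langle x,Cx\rangle-\langle x,C_0x\rangle\geq\|x\|^4-\langle x,C_0x\rangle.
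\]
The two inequalities imply the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{notraps}]
By Proposition~\ref{second}, it is enough to consider $\rank X=r$. By Proposition~\ref{overlap}, the matrix $T=X^\dagger C_0X$ is then positive definite. Hence $r\leq\rank C_0=k$, which settles case (a).

Consider case (b). Let $\lambda$ be the largest eigenvalue of $\Lambda$ and $a$ a corresponding unit eigenvector. By Proposition~\ref{positive}, it suffices to exclude $\lambda>0$. Equation~\eqref{first} gives
\[
C_0X=XG-\hL X,\qquad T=G^2-X^\dagger\hL X.
\]
Write $C_0=YY^\dagger$ with $Y\in\CC^{nm\times k}$. The square matrix $Y^\dagger X$ is invertible because $T>0$, and so $C_0=(C_0X)T^{-1}(C_0X)^\dagger$. Put $v=(a^\dagger\otimes\I_m)X$, an $m\times k$ matrix with $\|v\|_F=1$. Then
\[
(a^\dagger\otimes\I_m)R(a\otimes\I_m)=\lambda\I_m+v\Omega v^\dagger,\qquad
\Omega=(G-\lambda\I)T^{-1}(G-\lambda\I)-\I.
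\]
The trace of the left-hand side is $m\lambda$. Therefore
\begin{equation}
\label{traceless}
\Tr(v\Omega v^\dagger)=0.
\end{equation}
A traceless Hermitian matrix of rank at most $k$ has at most $k-1$ negative eigenvalues. Thus there is a subspace $L\subset\CC^m$ of dimension at least $m-k+1\geq n$ on which the quadratic form of $v\Omega v^\dagger$ is non-negative.

Let $c$ be the least eigenvalue of $G$, let $z$ be a corresponding unit eigenvector, and put $x=Xz$. The requirement that $\Tr_2((a\otimes f)x^\dagger)$ be a multiple of $aa^\dagger$ imposes at most $n-1$ linear conditions on $f$. Hence it holds for some unit vector $f\in L$. Put $u=a\otimes f$. The multiple equals $\langle x,u\rangle$, and we choose the phase of $f$ to make it real. For $A=uz^\dagger$ and $B=-A$, the matrix $Z=ux^\dagger-xu^\dagger$ has zero partial trace. By~\eqref{hessian},
\[
2\lambda\leq2\langle u,Ru\rangle\leq\|Z\|_F^2=2c-2\langle x,u\rangle^2\leq2c.
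\]

If $0<\lambda\leq c$, then with $\varepsilon=\lambda/\|G\|$ we have
\[
T\geq G(G-\lambda\I)\geq(1+\varepsilon)(G-\lambda\I)^2.
\]
This means $\|(G-\lambda\I)T^{-1/2}\|^2\leq(1+\varepsilon)^{-1}$, so $\Omega$ is negative definite. Since $v\neq0$, this contradicts~\eqref{traceless}.
\end{proof}

\begin{remark}
Let $m\geq n\geq2$ and $m\geq3$. Denote by $r_*(k)$ the least positive integer such that no target of Kraus rank $k$ has traps for any $r\geq r_*(k)$. Theorems~\ref{traps} and~\ref{notraps} give
\[
k\leq r_*(k)\leq k+1\qquad(1\leq k\leq nm).
\]
Moreover, $r_*(k)=k$ if $m\geq n+k-1$, which includes all unitary gates. The same equality holds for $k=nm$ by~\cite{RVP}.
\end{remark}

\section{Depth of traps for an arbitrary target}
\label{sec:depth}

In this section, the rank of the target is unrestricted. A noisy target typically has full Kraus rank, and then by Theorem~\ref{traps} no number $r<nm$ need exclude traps. One can still ask that local minima be as good as the best channel of some smaller rank $\ell$. Theorem~\ref{notraps} might suggest that $\ell+1$ operators suffice for this. In fact a constant factor is both needed and sufficient.

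\begin{theorem}
\label{depth}
\begin{enumerate}
\item[(a)] Let $\ell m\geq n$ and $r\geq100\ell$. For every target and every second-order critical point $X$ of $\widetilde F_r$,
\[
\widetilde F_r(X)\leq\min_{C'\in\mathcal C_\ell}F(C').
\]
\item[(b)] For every integer $s\geq1$ there is a target with $n=m=39s$ such that, for $r=12s$ and $\ell=11s$, this inequality fails at a local minimum of $\widetilde F_r$.
\end{enumerate}
\end{theorem}

Appendix~\ref{B} contains the proof. Its main step is the estimate $\|R\|\leq10c$, where $c$ is the least eigenvalue of $G$. To obtain it, we move the smallest Kraus operator in a direction in which $R$ is large and then restore trace preservation. Restoring it is expensive only on inputs where $\sigma$ is small, and trace preservation of the target limits the weight of $QC_0Q$ on such inputs.

\section{Conclusions}
\label{conclusions}

For $m\geq n\geq2$ and $m\geq3$, the theorem of~\cite{RVP} on the absence of traps does not survive the removal of a single Kraus operator. For channel generation in these dimensions, the number of operators needed in the worst case for a target of Kraus rank $k$ is either $k$ or $k+1$. The sufficiency of $k+1$ operators, as well as the bound on the depth of traps, holds in all dimensions.

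We have not determined whether traps can occur for $r=k$ when $2\leq k<nm$ and $m<n+k-1$. The best factor in Theorem~\ref{depth} is also unknown. Our positive results use the Frobenius norm in an essential way, and they make no claim about the diamond norm, about functionals built from a few input states, or about dynamic control landscapes.

\appendix
\section{Proof of Theorem~\ref{traps}}
\label{A}

We begin with a perturbation argument common to both parts. Call a closed ball $\{C\in\mathcal C_r:\|C-C_*\|_F\leq\delta\}$, with $C_*\in\mathcal C_r$ and $\delta>0$, a \emph{well} if $F(C)>F(C_*)$ for all $C\in\mathcal C_r$ with $\|C-C_*\|_F=\delta$. A minimum point of $F$ on a well is a local minimum on $\mathcal C_r$. By compactness, a well remains a well after a small change of the target.

\begin{proposition}
\label{wells}
Suppose that the target $C_0$ has $\nu$ disjoint wells, and let $C_1$ be a global minimum point of $F$ on $\mathcal C_r$. For all small $t>0$, the target $(1-t)C_0+tC_1$, and every target sufficiently close to it, has at least $\nu-1$ traps.
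\end{proposition}
\begin{proof}
Up to a constant, the new functional is $(1-t)F(C)+t\|C-C_1\|_F^2$. Its only global minimum point is $C_1$. The wells persist for small $t$, and at least $\nu-1$ of them do not contain $C_1$. The minimum over each of these is strictly larger than the global minimum. These strict inequalities persist under a further small change of the target.
\end{proof}

We also use the Eckart--Young theorem~\cite{EY1936} in the following form. If $H\geq0$ has eigenvalues $h_1\geq h_2\geq\dots$, then $\|H-N\|_F^2\geq\sum_{i>r}h_i^2$ for all $N$ of rank at most $r$. Equality holds exactly when $N=\sum_{i\leq r}h_iu_iu_i^\dagger$ for orthonormal vectors with $Hu_i=h_iu_i$.

\begin{proof}[Proof of part (a)]
Let $e_0,\dots,e_{n-1}$ and $f_j$, $j\in\ZZ_m$, be the standard bases of $\CC^n$ and $\CC^m$. The vectors
\begin{equation}
\label{weyl}
w_{(p,q)}=\frac1{\sqrt n}\sum_{a=0}^{n-1}e^{2\pi iqa/n}\,e_a\otimes f_{a+p},\qquad(p,q)\in\ZZ_m\times\ZZ_n,
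\end{equation}
form an orthonormal basis. Since $m\geq n$, each of them satisfies $\Tr_2(ww^\dagger)=\I_n/n$. Enumerate them as $w_1,\dots,w_{nm}$ so that $w_r=w_{(0,0)}$ and $w_{r+1}=w_{(1,0)}$.

The matrix $S=n\Tr_2(w_{r+1}w_r^\dagger)$ has the entry $1$ in the positions $(a,b)$ with $b\equiv a+1\pmod m$, and zeros elsewhere. Since $n\geq2$ and $m\geq3$, the matrices $S$ and $S^\dagger$ are non-zero and have disjoint supports.

Choose numbers $p_1>\dots>p_r=p_{r+1}>\dots>p_k>0$ with sum $n$, the displayed equality being the only one, and put
\[
C_0=\sum_{i=1}^kp_iw_iw_i^\dagger,\qquad\lambda=\frac1r\sum_{i=r+1}^kp_i,\qquad H=C_0+\lambda\I.
\]
Then $C_0$ is a Choi matrix of rank $k$. All Choi matrices have trace $n$, so $F(C)$ and $\|C-H\|_F^2$ differ by a constant on $\mathcal C_r$. The matrices of rank at most $r$ nearest to $H$ are
\[
\sum_{i<r}(p_i+\lambda)w_iw_i^\dagger+(p_r+\lambda)uu^\dagger,\qquad u=\alpha w_r+\beta w_{r+1},\quad|\alpha|^2+|\beta|^2=1.
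\]
The partial trace of such a matrix is
\[
\I_n+\frac{p_r+\lambda}{n}\bigl(\overline\alpha\beta S+\alpha\overline\beta S^\dagger\bigr),
\]
which equals $\I_n$ if and only if $\alpha\beta=0$. Hence $F$ has exactly two global minimum points on $\mathcal C_r$, and small balls around them are disjoint wells. Proposition~\ref{wells} gives a target with a trap. Its rank is $k$, because the ranges of both minimum points lie in the range of $C_0$.
\end{proof}

For part (b), let $\mathcal L\subset\CC P^{n^2-1}$ be the set of lines spanned by unit vectors $u$ with $\Tr_2(uu^\dagger)=\I_n/n$. These vectors correspond to the matrices $U/\sqrt n$ with $U\in\mathrm U(n)$.

\begin{proposition}
\label{count}
For odd $n$ there is a linear subspace of $\CC^n\otimes\CC^n$ which contains finitely many, and at least $\nu_n$, lines from $\mathcal L$.
\end{proposition}
\begin{proof}
Put $d=(n^2-1)/2$. We use the following case of the Poincar\'e formula of integral geometry~\cite{Howard1993}. The mean number of points in which a compact Lagrangian submanifold of $\CC P^{2d}$ meets a Haar-random projective subspace $\CC P^d$ equals the volume of the submanifold times a constant depending only on $d$. (The constant is the same for all these submanifolds because the unitary group acts transitively on Lagrangian tangent planes.) For $\RR P^{2d}$ the intersection is almost surely one point, being given by $2d$ generic real linear equations in $\RR^{2d+1}$. Hence the constant is $1/\vol(\RR P^{2d})$.

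The tangent space of $\mathcal L$ at $u$ consists of the vectors $i(\I_n\otimes N)u$ with $N$ Hermitian and traceless. They are orthogonal to $u$, their inner products $\Tr(NN')/n$ are real, and they form a space of real dimension $2d$. Thus $\mathcal L$ is Lagrangian.

Give the projective space the quotient metric of the unit sphere. The volume of $\mathrm U(n)$ in the Frobenius metric is $(2\pi)^{n(n+1)/2}/\prod_{j<n}j!$. Rescaling by $n^{-1/2}$ and dividing by the length $2\pi$ of the circle of phases, we get
\[
\vol(\mathcal L)=\frac{(2\pi)^{n(n+1)/2-1}}{n^{n^2/2}\prod_{j<n}j!},\qquad
\vol(\RR P^{2d})=\frac{\pi^{n^2/2}}{\Gamma(n^2/2)}.
\]
The ratio is $\nu_n$. The number of intersection points is therefore almost surely finite, and it is at least $\nu_n$ with positive probability.
\end{proof}

The asymptotic expression in~\eqref{nu} follows from Stirling's formula and the expansion
\[
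\sum_{j<n}\log j!=\frac{n^2}2\log n-\frac34n^2+\frac n2\log2\pi+O(\log n).
\]

\begin{proof}[Proof of part (b)]
For the completely depolarizing target $\I/n$, the functional is $F_0(C)=\|C\|_F^2-1$. A positive semi-definite matrix of trace $n$ and rank at most $n^2-1$ satisfies $\|C\|_F^2\geq n^2/(n^2-1)$. Equality holds exactly for the matrices
\[
C_u=\theta(\I-uu^\dagger),\qquad\theta=\frac n{n^2-1},\quad\|u\|=1.
\]
Such a matrix is a Choi matrix if and only if $\Tr_2(uu^\dagger)=\I_n/n$. Hence the set $\mathcal M$ of minimum points of $F_0$ on $\mathcal C_r$ is a copy of $\mathcal L$.

Let $\Pi$ be the orthogonal projector whose kernel is the subspace from Proposition~\ref{count}. For small $\varepsilon>0$, the matrix
\[
C_0=\frac{\I}n+\varepsilon\Bigl(\Pi-\frac1n(\Tr_2\Pi)\otimes\I_n\Bigr)
\]
is a Choi matrix. Up to a constant, its functional equals $F_0+2\varepsilon g$, where $g(C)=-\Tr(\Pi C)$. Since $g(C_u)=\theta\langle u,\Pi u\rangle-\theta\Tr\Pi$, the function $g$ attains its minimum on $\mathcal M$ at finitely many points, and there are at least $\nu_n$ of them.

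Take disjoint closed balls centred at these points, and let $C_*$ be one of the centres. The part of the boundary sphere where $g\leq g(C_*)$ is compact and disjoint from $\mathcal M$. On it, $F_0-F_0(C_*)$ is bounded below by a positive constant. On the rest of the sphere, $g>g(C_*)$ and $F_0\geq F_0(C_*)$. Thus all the balls are wells for small $\varepsilon$, and Proposition~\ref{wells} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{depth}}
\label{B}

\begin{proposition}
\label{ten}
Let $X$ be a second-order critical point of rank $r$, and let $c>0$ be the least eigenvalue of $G$. Then $\|\Lambda\|\leq2c$ and $\|R\|\leq10c$.
\end{proposition}
\begin{proof}
Let $z$ be a unit eigenvector of $G$ for $c$, and put $x=Xz$. Write the Schmidt decomposition as $x=\sum_{j=1}^mx_j\otimes f_j$, where $\{f_j\}$ is an orthonormal basis and the vectors $x_j$ are mutually orthogonal, possibly zero. Put $\omega_j=\|x_j\|^2$, so that $\sum_j\omega_j=c$.

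Take $A=uz^\dagger$ in~\eqref{hessian} and drop the term $\Tr(B^\dagger RB)\geq0$. Every matrix $N$ with $PN=N$ has the form $-XB^\dagger$. Consequently,
\begin{equation}
\label{onesided}
\langle u,Ru\rangle\leq\|ux^\dagger-N\|_F^2\qquad\text{whenever }PN=N,\quad\Tr_2N=\Tr_2(ux^\dagger).
\end{equation}

First, let $a\in\CC^n$ be a unit vector. The choice $u=a\otimes f_j$, $N=C(ax_j^\dagger\otimes\I_m)$ is admissible in~\eqref{onesided}, and $Nx=\omega_jCu$. Since $C^2\leq mC$ by~\eqref{size},
\[
\|ux^\dagger-N\|_F^2=c-2\omega_j\langle u,Cu\rangle+\omega_j\langle a,\Tr_2(C^2)a\rangle\leq c+m\omega_j.
\]
Summation over $j$ gives $m\langle a,\Lambda a\rangle\leq2mc$. Thus $0\leq\Lambda\leq2c\I_n$.

Next, let $\eta$ be the largest eigenvalue of $QC_0Q$ and $y=\sum_jy_j\otimes f_j$ a corresponding unit eigenvector. Taking the partial trace in~\eqref{Rsplit}, we find
\begin{equation}
\label{localize}
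\eta\sum_jy_jy_j^\dagger\leq\Tr_2(QC_0Q)=\sigma\Lambda+\Lambda\sigma-\Tr_2(P\hL P)\leq\sigma\Lambda+\Lambda\sigma.
\end{equation}
Let $\Pi_j$ be the spectral projector of $\sigma$ for the interval $[0,\omega_j/c]$. Compressing~\eqref{localize} by $\Pi_j$ gives
\[
\eta\|\Pi_jy_j\|^2\leq2\|\Pi_j\sigma\|\,\|\Lambda\|\leq4\omega_j.
\]
Put $u_j=(\I_n-\Pi_j)y_j$ and $u=\sum_ju_j\otimes f_j$. Then $\langle y,u\rangle=\|u\|^2$ and
\begin{equation}
\label{half}
\eta(1-\|u\|^2)\leq4c.
\end{equation}

Let $\alpha=\Tr_2(ux^\dagger)=\sum_ju_jx_j^\dagger$. The matrix $N=P(\sigma^{-1}\alpha\otimes\I_m)$ is admissible in~\eqref{onesided}, and
\[
\|N\|_F^2=\Tr(\alpha^\dagger\sigma^{-1}\alpha)=\sum_j\omega_j\langle u_j,\sigma^{-1}u_j\rangle\leq c\|u\|^2.
\]
Also $\|ux^\dagger\|_F^2=c\|u\|^2$, and $R\geq\eta yy^\dagger$ by Proposition~\ref{positive}. Therefore~\eqref{onesided} yields $\eta\|u\|^4\leq4c\|u\|^2$, and so $\eta\|u\|^2\leq4c$. Together with~\eqref{half}, this gives $\eta\leq8c$. By~\eqref{Rsplit}, $\|R\|\leq\eta+\|\Lambda\|\leq10c$.
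\end{proof}

\begin{proof}[Proof of part (a)]
If $\rank X<r$, then $\widetilde F_r(X)=0$ by Proposition~\ref{second}. Otherwise put $H=C_0+\hL=C+R$, and let $h_1\geq h_2\geq\dots\geq0$ be its eigenvalues. For every Choi matrix $C'$ one has $\|C'-H\|_F^2=F(C')+\|\hL\|_F^2$. Moreover, $\|C-H\|_F^2=\|H\|_F^2-\|C\|_F^2$, since $RC=0$. For $C'\in\mathcal C_\ell$, the Eckart--Young theorem now gives
\[
F(C')-F(C)\geq\|C\|_F^2-\sum_{i=1}^\ell h_i^2.
\]
The spectrum of $H$ consists of the $r$ non-zero eigenvalues of $C$, each at least $c$, and the eigenvalues of $R$ on the range of $Q$, each at most $10c$. If $j\leq\ell$ of the numbers $h_1,\dots,h_\ell$ belong to the second group, then the right-hand side is at least
\[
(r-\ell+j)c^2-100jc^2\geq(r-100\ell)c^2\geq0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
Decompose the input space into $10s$ blocks $\CC^3$ and $s$ blocks $\CC^9$. In the output space fix two orthogonal subspaces $\CC^3$ and $\CC^9$. For $g\in\ZZ_3^2$, let $w_{i,g}$ be the vector~\eqref{weyl} built on the $i$-th three-dimensional input block and the output subspace $\CC^3$. Define $w'_{i,g}$, $g\in\ZZ_9^2$, in the same way for the nine-dimensional blocks. Write $[w]=ww^\dagger$ and $\gamma=(1,0)$, and put
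\begin{align*}
C_0&=\sum_{i=1}^{10s}\Bigl(\frac98[w_{i,0}]+\frac{15}8[w_{i,\gamma}]\Bigr)+\frac92\sum_{i=1}^s\bigl([w'_{i,0}]+[w'_{i,\gamma}]\bigr),\\
C&=3\sum_{i=1}^{10s}[w_{i,0}]+\frac92\sum_{i=1}^s\bigl([w'_{i,0}]+[w'_{i,\gamma}]\bigr),\\
C'&=3\sum_{i=1}^{10s}[w_{i,\gamma}]+9\sum_{i=1}^s[w'_{i,0}].
\end{align*}
These are Choi matrices, $\rank C=12s$, $\rank C'=11s$, and
\[
F(C)=\frac{1125}{16}s>\frac{1053}{16}s=F(C').
\]
It remains to prove that $C$ is a local minimum on $\mathcal C_{12s}$.

Let $\Lambda$ equal $15/8$ on the three-dimensional blocks and $0$ on the others. Then $R=C_0-C+\hL$ satisfies $RC=0$. It has the eigenvalue $15/4$ on the vectors $w_{i,\gamma}$ and the eigenvalue $15/8$ on the vectors $w_{i,g}$ with $g\neq0,\gamma$. All its other eigenvalues are $0$ or $15/8$.

Suppose that $C_\nu\to C$ in $\mathcal C_{12s}$, with $C_\nu\neq C$ and $F(C_\nu)\leq F(C)$. Put $t_\nu=\|C_\nu-C\|_F$. After passing to a subsequence, $(C_\nu-C)/t_\nu$ converges to a Hermitian matrix $Z$ with $\|Z\|_F=1$ and $\Tr_2Z=0$. For large $\nu$, the block $PC_\nu P$ has rank $12s$, so its Schur complement in $C_\nu$ vanishes. Hence
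\[
QC_\nu Q=t_\nu^2\,QZC^+ZQ+o(t_\nu^2),
\]
where $C^+$ is the inverse of $C$ on its range. In particular, $QZQ=0$. Dividing~\eqref{expansion} by $t_\nu^2$ and passing to the limit, we get
\begin{equation}
\label{form}
\|PZP\|_F^2+2\sum_{u,x}\Bigl(1-\frac{\rho_u}{c_x}\Bigr)|\langle u,Zx\rangle|^2\leq0.
\end{equation}
Here $x$ runs over the $12s$ vectors in the definition of $C$, with eigenvalues $c_x$. The vector $u$ runs over an orthonormal eigenbasis of $R$ in the range of $Q$ which contains all $w_{i,g}$ with $g\neq0$, and $\rho_u$ is its eigenvalue.

The coefficient $1-\rho_u/c_x$ equals $-1/4$ for the pairs $(u,x)=(w_{i,\gamma},w_{j,0})$ and is positive for all other pairs. For $(u,x)=(w_{j,-\gamma},w_{i,0})$ it equals $3/8$.

Consider the part of the equation $\Tr_2Z=0$ between the three-dimensional input blocks $i$ and $j$, where $i=j$ is allowed. Since $QZQ=0$, only the entries $\langle w_{i,g},Zw_{j,h}\rangle$ with $g=0$ or $h=0$ contribute to it. By~\eqref{weyl}, the matrix $\Tr_2(w_{i,g}w_{j,h}^\dagger)$ equals $W_{g-h}$ up to a factor of modulus $1/3$, where
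\[
W_{(p,q)}=\sum_{a\in\ZZ_3}e^{2\pi iqa/3}e_ae_{a+p}^\dagger.
\]
These nine matrices are linearly independent. The vanishing of the coefficient of $W_\gamma$ gives
\[
|\langle w_{i,\gamma},Zw_{j,0}\rangle|=|\langle w_{i,0},Zw_{j,-\gamma}\rangle|=|\langle w_{j,-\gamma},Zw_{i,0}\rangle|.
\]
Thus each entry with the coefficient $-1/4$ in~\eqref{form} is matched with its own entry of the same modulus with the coefficient $3/8$. The left-hand side of~\eqref{form} is therefore positive for $Z\neq0$, which is a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Pechen2008} A. Pechen, D. Prokhorenko, R. Wu, and H. Rabitz. Control landscapes for two-level open quantum systems. \emph{J. Phys. A} 41 (2008), 045205.

\bibitem{Oza2009} A. Oza, A. Pechen, J. Dominy, V. Beltrani, K. Moore, and H. Rabitz. Optimization search effort over the control landscapes for open quantum systems with Kraus-map evolution. \emph{J. Phys. A} 42 (2009), 205305.

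\bibitem{Wu2008} R. Wu, A. Pechen, H. Rabitz, M. Hsieh, and B. Tsou. Control landscapes for observable preparation with open quantum systems. \emph{J. Math. Phys.} 49 (2008), 022108.

\bibitem{RVP} I. Russkikh, B. Volkov, and A. Pechen. Quantum channels, complex Stiefel manifolds, and optimization. arXiv:2408.09820 (2024).

\bibitem{Ahmed2023} S. Ahmed, F. Quijandr\'ia, and A. F. Kockum. Gradient-descent quantum process tomography by learning Kraus operators. \emph{Phys. Rev. Lett.} 130 (2023), 150402.

\bibitem{Volya2024} D. Volya, A. Nikitin, and P. Mishra. Fast quantum process tomography via Riemannian gradient descent. arXiv:2404.18840 (2024).

\bibitem{BM2003} S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.} 95 (2003), 329--357.

\bibitem{BVB2020} N. Boumal, V. Voroninski, and A. S. Bandeira. Deterministic guarantees for Burer--Monteiro factorizations of smooth semidefinite programs. \emph{Comm. Pure Appl. Math.} 73 (2020), 581--608.

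\bibitem{WW2020} I. Waldspurger and A. Waters. Rank optimality for the Burer--Monteiro factorization. \emph{SIAM J. Optim.} 30 (2020), 2577--2602.

\bibitem{OSV2022} L. O'Carroll, V. Srinivas, and A. Vijayaraghavan. The Burer--Monteiro SDP method can fail even above the Barvinok--Pataki bound. \emph{Advances in Neural Information Processing Systems} 35 (2022).

\bibitem{BH1989} P. Baldi and K. Hornik. Neural networks and principal component analysis: learning from examples without local minima. \emph{Neural Networks} 2 (1989), 53--58.

\bibitem{Zhang} R. Y. Zhang. Improved global guarantees for the nonconvex Burer--Monteiro factorization via rank overparameterization. arXiv:2207.01789 (2022).

\bibitem{CMRB} C. Criscitiello, A. D. McRae, Q. Rebjock, and N. Boumal. Sensor network localization has a benign landscape after low-dimensional relaxation. Preprint (2025).

\bibitem{Criscitiello2026} C. Criscitiello. Doubling the dimension yields a benign landscape for the squared-stress. arXiv:2608.16799 (2026).

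\bibitem{Choi1975} M.-D. Choi. Completely positive linear maps on complex matrices. \emph{Linear Algebra Appl.} 10 (1975), 285--290.

\bibitem{Journee2010} M. Journ\'ee, F. Bach, P.-A. Absil, and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. \emph{SIAM J. Optim.} 20 (2010), 2327--2351.

\bibitem{Mei2017} S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. \emph{Proceedings of the Conference on Learning Theory} (2017).

\bibitem{McRae2024} A. D. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. \emph{SIAM J. Optim.} 34 (2024), 1427--1454.

\bibitem{EY1936} C. Eckart and G. Young. The approximation of one matrix by another of lower rank. \emph{Psychometrika} 1 (1936), 211--218.

\bibitem{Howard1993} R. Howard. The kinematic formula in Riemannian homogeneous spaces. \emph{Mem. Amer. Math. Soc.} 106, no. 509 (1993).

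\end{thebibliography}

\end{document}
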